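# The convergence of kernel online learning with a snapshot memory: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the main theorem of Le, Nguyen and Phung (2022). It asserts that their method DualSVRG converges linearly up to a gap of order $\eta/m$, where $\eta$ is the learning rate and $m$ is the memory size. We cannot give a simpler proof of that statement at full strength, because it is false: it already fails for a single input with random labels. We give instead a short proof of a corrected theorem, for the same algorithm, under the same hypotheses and with the same contraction factor. The gap is of order $\min\{\eta,1/m\}$, plus a term for the kernel approximation. This dependence on $\eta$ and $m$ is optimal, and some approximation term is necessary. The approximate linear rate and the $\mathcal O(1/m)$ gap announced for DualSVRG both follow.

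**Keywords** Kernel online learning · Variance reduction · Random features · Stochastic optimization

## 1 Introduction

Regularized risk minimization is usually carried out with stochastic gradients, whose variance limits the speed of convergence. On a finite training set, SVRG (Johnson and Zhang 2013) and its proximal version (Xiao and Zhang 2014) attain a linear rate by correcting each stochastic gradient with a full gradient computed at a checkpoint. A data stream offers no full gradient. With kernels, the model also grows with the stream.

DualSVRG (Le et al. 2022) addresses both obstacles. It replaces the full gradient by an average over the last $m$ instances. Following Le et al. (2016), it also stores part of the model in random features. The main result for this method, Theorem 2 of Le et al. (2022), claims linear convergence to a gap proportional to $\eta/m$. That gap would be right if every step used $m$ new instances and the exact kernel. Consecutive memories, however, share $m-1$ instances, and the checkpoint may have been fitted to those same instances.

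Our contributions are as follows:

- We disprove Theorem 2 and Corollary 1 of Le et al. (2022), and show that enlarging their constants cannot repair them (Theorem 3).
- We prove a corrected theorem (Theorem 2) by adding one change of variable and one second-moment bound to the usual SVRG argument. The proof covers all transformer oracles and the initial rounds at once, and uses no lemma of Le et al. (2022).

## 2 Related background

### 2.1 Fourier random features

Let $\mathcal X\subset\mathbb R^d$ be compact with diameter $d_{\mathcal X}$. Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ be a continuous, shift-invariant, positive semi-definite kernel with $K(x,x)=1$. Draw $\omega_1,\dots,\omega_D$ independently from its spectral distribution, and set

$$\tilde K(x,x')=\langle\tilde\Phi(x),\tilde\Phi(x')\rangle=\frac1D\sum_{j=1}^D\cos\big(\omega_j^\top(x-x')\big).$$

If $\sigma^2=\mathbb E\|\omega_1\|^2<\infty$ and $0<\tau\le\sigma d_{\mathcal X}$, then

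$$\mathbb P\Big(\sup_{\mathcal X\times\mathcal X}|K-\tilde K|\ge\tau\Big)\le 2^8\Big(\frac{\sigma d_{\mathcal X}}{\tau}\Big)^2\exp\Big(-\frac{D\tau^2}{4(d+2)}\Big).\tag{1}$$

This is Claim 1 of Rahimi and Recht (2007), whose conventions for $D$ and $\sigma$ we follow. See also Sutherland and Schneider (2015, Proposition 1).

### 2.2 Variance reduction with inexact gradients

The variance bound and the summation over a period that we use are due to Johnson and Zhang (2013) and Xiao and Zhang (2014). Fareed and Lodhi (2026) give a concise account for exact checkpoint gradients. Frostig et al. (2015) estimate the checkpoint gradient from a fresh batch, so that the batch is independent of the checkpoint. Babanezhad et al. (2015) allow a general error in that gradient, at a cost that includes a term linear in its norm. We know of no earlier correction of the DualSVRG theorem.

### 2.3 Dependent errors

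We borrow two further ideas. The first is to analyse a shifted iterate (Mania et al. 2017). Koloskova et al. (2023) treat correlated noise by periodically resetting the shift. Shifting by a running average of the noise, as we do, is a device from stochastic approximation (Bravo and Cominetti 2024; Chandak 2025).

The second is the dimension-free uniform convergence of gradients (Foster et al. 2018). We prove the weighted version that we need in Lemma 1.

## 3 Dual space SVRG and its convergence

### 3.1 Optimization problem setting

The instances $(x_t,y_t)\in\mathcal X\times\{-1,1\}$ are i.i.d. and independent of the random features. The loss $\ell:\mathbb R\to\mathbb R$ is convex, $L$-Lipschitz and $M$-smooth. For $\lambda>0$, the objective is

$$\mathcal J(w)=\frac\lambda2\|w\|^2+F(w),\qquad F(w)=\mathbb E\,\ell\big(y\langle w,\Phi(x)\rangle\big).$$

Let $w^*$ be its minimizer, and write

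$$\Delta(w)=\mathcal J(w)-\mathcal J(w^*),\qquad \Lambda=M+\lambda,\qquad R=3L/\lambda,\qquad G=L+MR.$$

The function $\mathcal J$ is $\lambda$-strongly convex and $\Lambda$-smooth.

For $\varepsilon>0$, let $\mathcal E$ be the event $\sup|K-\tilde K|<\varepsilon/R$. Taking $\tau=\varepsilon/R$ in (1) gives $\mathbb P(\mathcal E)\ge1-\delta$, where

$$\delta=2^8\Big(\frac{3\sigma Ld_{\mathcal X}}{\lambda\varepsilon}\Big)^2\exp\Big(-\frac{D\lambda^2\varepsilon^2}{36(d+2)L^2}\Big)$$

is the expression used by Le et al. (2022). From now on, expectations are conditional on the random features.

### 3.2 The method

At time $t$, a *transformer oracle* chooses $Z_t\in\{0,1\}$ by any rule that does not look at future data. A coefficient vector $\alpha$ defines an exact model $w$ and a dual model $w^d$:

$$w=\sum_i\alpha_i\Phi(x_i),\qquad w^d(x)=\sum_i\alpha_i\big[(1-Z_i)K(x_i,x)+Z_i\tilde K(x_i,x)\big].$$

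The memory $W_t$ consists of the last $m_t=\min\{m,t\}$ indices up to and including $t$. Put $\phi_i=y_i\Phi(x_i)$. Starting from $w_0=u_0=0$, and with $u$ denoting the latest checkpoint, DualSVRG updates the coefficients according to

$$v_t=\Big[\ell'\big(y_tw^d_{t-1}(x_t)\big)-\ell'\big(y_tu^d(x_t)\big)\Big]\phi_t+\frac1{m_t}\sum_{i\in W_t}\ell'\big(y_iu^d(x_i)\big)\phi_i,\qquad w_t=\frac{w_{t-1}-\eta v_t}{1+\eta\lambda}.\tag{2}$$

At time $t=rn$, the average of the last $n$ iterates becomes the checkpoint $u_r$, and $w_{rn}$ is reset to $u_r$.

### 3.3 The published statement

Theorem 2 of Le et al. (2022) assumes that, for some $0<\beta<1$,

$$m\ge2,\qquad \eta<\frac{\beta}{(13+12\beta)M},\qquad n\ge\max\Big\{\frac1{\eta\lambda(1-\beta)(1-12M\eta)},\,13\Big\}.\tag{3}$$

These conditions give $\eta M<1/25$ and

$$\rho:=\frac{13M\eta}{(1+\eta\lambda)(1-12\eta M)}+\frac1{n\lambda\eta(1-12\eta M)}<\beta+(1-\beta)=1.$$

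For $\varepsilon<1/m$, the theorem claims that with probability at least $1-\delta$,

$$\mathbb E\Delta(u_r)<\rho^r\Big[\Delta(0)-\frac{2(6L^2+12Mm^2\varepsilon^2)\eta}{m(1-\rho)}\Big]+\frac{2(6L^2+12M)\eta}{m(1-\rho)}.\tag{4}$$

Their Corollary 1 replaces the last term by $\varepsilon$ whenever that term is smaller than $\varepsilon$.

### 3.4 Convergence analysis

All proofs are in the appendix. The analysis proceeds as follows:

- Theorem 1 confines the models to a ball and compares them with their dual versions. It is essentially Theorem 1 of Le et al. (2022), which we reprove.
- Theorem 2 and Corollary 1 give the linear rate with the corrected gap.
- Theorem 3 refutes (4) and shows that the corrected dependence on $\eta$ and $m$ is optimal.

**Theorem 1** *Every iterate and every checkpoint $w$ satisfies $\|w\|\le R$. On $\mathcal E$, it also satisfies $|\langle w,\Phi(x)\rangle-w^d(x)|\le\varepsilon$ for all $x\in\mathcal X$.*

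**Theorem 2** *Assume (3), and define*

$$\Gamma(k)=\frac{336\,G^2}{\lambda}\min\Big\{\eta\Lambda,\frac1k\Big\}+\frac{108\,M^2\varepsilon^2}{\lambda}.$$

*On $\mathcal E$, for all $r\ge r_0\ge0$ and with $k=\min\{m,r_0n+1\}$,*

$$\mathbb E\Delta(u_r)\le\rho^{\,r-r_0}\Big[\mathbb E\Delta(u_{r_0})-\frac{\Gamma(k)}{1-\rho}\Big]+\frac{\Gamma(k)}{1-\rho}.\tag{5}$$

For $r_0=0$, this has the form of (4). A larger $r_0$ allows the memory to fill.

**Corollary 1** *Assume (3). On $\mathcal E$, for all $r\ge0$,*

$$\mathbb E\Delta(u_r)\le\rho^r\Big[\Delta(0)+\frac{\rho^{-\lceil m/n\rceil}\,\Gamma(1)}{1-\rho}\Big]+\frac{\Gamma(m)}{1-\rho}.$$

*If $\varepsilon<1/m$, then $\Gamma(m)\le 336G^2/(\lambda m)+108M^2/(\lambda m^2)=\mathcal O(1/m)$. If*

$$\varepsilon\le\frac{\lambda(1-\rho)}{216M^2}\qquad\text{and}\qquad\min\Big\{\eta\Lambda,\frac1m\Big\}\le\frac{\lambda(1-\rho)\varepsilon}{672G^2},$$

*then $\Gamma(m)/(1-\rho)\le\varepsilon$, so the checkpoints converge at the $\varepsilon$-approximate linear rate.*

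For the lower bound we use the smooth hinge loss with parameter $1/2$, as in the experiments of Le et al. (2022):

$$\ell(z)=\begin{cases}3/4-z,&z\le1/2,\\(1-z)^2,&1/2\le z\le1,\\0,&z\ge1.\end{cases}$$

It has $L=1$ and $M=2$.

**Theorem 3** *Take this loss and $\lambda=2$. Let every input equal a fixed $x_0\in\mathcal X$, and let the labels be uniform on $\{-1,1\}$. Then $\Delta(0)=0$. For every oracle, every draw of the random features, and all $m\ge1$, $n\ge1/\eta$ and $r\ge1$,*

$$\mathbb E\Delta(u_r)\ge\frac1{16(m+n)}.\tag{6}$$

To see that (4) fails, take

$$\beta=\tfrac12,\qquad\eta=10^{-4},\qquad m=n=10^5,\qquad\varepsilon=10^{-7},$$

and take $D$ large enough that $\delta<1$. Then (3) holds, $\varepsilon<1/m$ and $\rho<0.06$. The right side of (4) is at most $60\eta/(m(1-\rho))<6.4\cdot10^{-8}$. By (6), the left side exceeds $3.1\cdot10^{-7}$. Thus (4) fails with probability one, for every $r\ge1$. The published Corollary 1 would give the bound $10^{-7}$, so it fails too.

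More generally, take any $\eta<1/76$ and $m\ge2$, with $\beta=1/2$ and $n=\lceil2/\eta\rceil\le3/\eta$. Then (3) holds, $\rho<0.87$, and (6) gives

$$\mathbb E\Delta(u_r)\ge\frac1{64}\min\Big\{\eta,\frac1m\Big\}.$$

The ratio of this bound to $\eta/m$ is unbounded. On this family, it matches the first term of $\Gamma(m)/(1-\rho)$ up to an absolute constant.

## 4 Conclusion, limitation, and future work

DualSVRG converges linearly to a neighbourhood of the optimum with the contraction factor originally stated. Either a small learning rate or a large memory reduces the sampling part of the gap, but the two gains do not multiply.

Our bound is weaker than (4), as any valid bound must be. Its optimality concerns $\eta$ and $m$, among bounds that hold for all $n$ allowed by (3). We have not optimized the constants, and the best dependence on $M/\lambda$ and $\varepsilon$ is left open. We did not have access to the supplementary proofs of Le et al. (2022), so we do not locate the faulty step there. The counterexample uses only the published algorithm and statement.

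## Appendix: Proofs

### A.1 Proof of Theorem 1

The coefficients of $v_t$ have $\ell_1$-norm at most $3L=\lambda R$. Hence both (2) and averaging preserve the bound $\|\alpha\|_1\le R$. It follows that $\|w\|\le R$ and, on $\mathcal E$,

$$|\langle w,\Phi(x)\rangle-w^d(x)|\le\frac\varepsilon R\sum_iZ_i|\alpha_i|\le\varepsilon.\qquad\square$$

### A.2 A second-moment bound

Let $g_i(w)=\ell'(\langle w,\phi_i\rangle)\phi_i$, so that $\mathbb Eg_i(w)=\nabla F(w)$ for each fixed $w$.

**Lemma 1** *For any deterministic $c\in\mathbb R^t$, the variable*

$$S=\sup_{\|u\|\le R}\Big\|\sum_{i=1}^tc_i\big(g_i(u)-\nabla F(u)\big)\Big\|$$

*satisfies $\mathbb ES^2\le14G^2\|c\|_2^2$.*

We use three textbook facts. The variables $N_i,N_i'$ are independent standard Gaussians, independent of everything else. All suprema below can be restricted to countable dense sets.

- *Gaussian symmetrization* (Ledoux and Talagrand 1991, Chaps. 4 and 6). For independent bounded processes $\psi_i$, we have $\mathbb E\sup\sum_i(\psi_i-\mathbb E\psi_i)\le\sqrt{2\pi}\,\mathbb E\sup\sum_iN_i\psi_i$.
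- *Sudakov–Fernique* (Vershynin 2018, Theorem 7.2.11). If centred Gaussian processes satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- *Efron–Stein* (Boucheron et al. 2013, Corollary 3.2). If changing the $i$th of several independent variables changes a function by at most $C_i$, then its variance is at most $\frac14\sum_iC_i^2$.

*Proof* For $\|u\|\le R$ and $\|p\|\le1$, put $\psi_i(u,p)=c_i\ell'(\langle u,\phi_i\rangle)\langle p,\phi_i\rangle$. Then $S=\sup_{u,p}\sum_i(\psi_i-\mathbb E\psi_i)$, and

$$\big(\psi_i(u,p)-\psi_i(u',p')\big)^2\le2c_i^2\big(M^2\langle u-u',\phi_i\rangle^2+L^2\langle p-p',\phi_i\rangle^2\big).$$

Symmetrize, and then apply Sudakov–Fernique conditionally on the data:

$$\mathbb ES\le2\sqrt\pi\;\mathbb E\sup_{u,p}\sum_ic_i\big(MN_i\langle u,\phi_i\rangle+LN_i'\langle p,\phi_i\rangle\big)=2\sqrt\pi\,G\,\mathbb E\Big\|\sum_ic_iN_i\phi_i\Big\|\le2\sqrt\pi\,G\|c\|_2.$$

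Changing instance $i$ changes $S$ by at most $2L|c_i|$, so $\operatorname{Var}S\le L^2\|c\|_2^2$. The lemma follows from $L\le G$ and $4\pi+1<14$. $\square$

### A.3 Proof of Theorem 2

Fix a period $r>r_0$. Put $s=(r-1)n$ and $u=u_{r-1}=w_s$. For $s<t\le s+n$, let $w_t$ denote the iterate before any reset, and note that $m_t\ge k$. Let $\mathbb E_{t-1}$ denote expectation given the history before instance $t$. Set

$$\gamma=\frac\eta{1+\eta\lambda},\qquad\theta=\gamma\Lambda.$$

Then $1/\gamma=1/\eta+\lambda$. Since $\eta M\le1$, we also have $\theta\le\min\{1,\eta\Lambda\}$.

**Step 1: Separate the SVRG noise from the memory error.** The update (2) can be written as

$$w_t=w_{t-1}-\gamma\big(\nabla\mathcal J(w_{t-1})+\zeta_t+b_t\big),\tag{7}$$

where

$$\zeta_t=g_t(w_{t-1})-g_t(u)-\nabla F(w_{t-1})+\nabla F(u),\qquad b_t=\frac1{m_t}\sum_{i\in W_t}\big(g_i(u)-\nabla F(u)\big)+e_t.$$

Here $e_t$ is the error from using dual predictions in the three terms of $v_t$. By Theorem 1, $\|e_t\|\le3M\varepsilon$.

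The function $f(w)=\ell(\langle w,\phi_t\rangle)-\ell(\langle w^*,\phi_t\rangle)-\langle g_t(w^*),w-w^*\rangle$ is nonnegative and $M$-smooth. Evaluating it at $w-\nabla f(w)/M$ gives $\|\nabla f(w)\|^2\le2Mf(w)$. Since $\nabla F(w^*)=-\lambda w^*$, we obtain, for each fixed $w$,

$$\mathbb E\|g_t(w)-g_t(w^*)\|^2\le2M\Big(\Delta(w)-\frac\lambda2\|w-w^*\|^2\Big)\le2M\Delta(w).$$

A variance is at most the corresponding second moment, so

$$\mathbb E_{t-1}\zeta_t=0,\qquad\mathbb E_{t-1}\|\zeta_t\|^2\le4M\big(\Delta(w_{t-1})+\Delta(u)\big).\tag{8}$$

**Step 2: Average the memory error.** Define $\bar b_s=0$ and $\bar b_t=(1-\theta)\bar b_{t-1}+\theta b_t$. Then $\bar b_t=\sum_j\pi_jb_j$, where $\pi_j=\theta(1-\theta)^{t-j}$ for $s<j\le t$ and $\pi_j=0$ otherwise. These weights are at most $\theta$, and their sum is at most $1$.

The term $g_i(u)-\nabla F(u)$ enters $\bar b_t$ with the deterministic weight $c_i=\sum_{j:\,i\in W_j}\pi_j/m_j$. For $j\le l$, the set $W_j\cap W_l$ has at most $m_j$ elements, and it is empty unless $j\in W_l$. Hence

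$$\|c\|_2^2=\sum_{j,l}\pi_j\pi_l\frac{|W_j\cap W_l|}{m_jm_l}\le2\sum_l\frac{\pi_l}{m_l}\sum_{j\in W_l}\pi_j\le2\min\Big\{\theta,\frac1k\Big\}.$$

Because $\|u\|\le R$, Lemma 1 applies however $u$ depends on the data. Therefore

$$\mathbb E\|\bar b_t\|^2\le28G^2\|c\|_2^2+2(3M\varepsilon)^2\le\frac{\lambda\,\Gamma(k)}6.\tag{9}$$

**Step 3: Shift the iterate.** Let $z_t=w_t+\bar b_t/\Lambda$ and $A_t=\|z_t-w^*\|$. Since $(\bar b_t-\bar b_{t-1})/\Lambda=\gamma(b_t-\bar b_{t-1})$, the term $b_t$ cancels from (7):

$$z_t=z_{t-1}-\gamma\big(\nabla\mathcal J(z_{t-1})+\zeta_t+h_t\big),\qquad h_t=\bar b_{t-1}+\nabla\mathcal J(w_{t-1})-\nabla\mathcal J(z_{t-1}).\tag{10}$$

The new error $h_t$ is determined before instance $t$ arrives, and $\|h_t\|\le2\|\bar b_{t-1}\|$ by smoothness.

Smoothness with $\Lambda\le1/\gamma$ and strong convexity give the first line below. Substituting $\nabla\mathcal J(z_{t-1})$ from (10) and expanding the inner product gives the second:

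$$\begin{aligned}\Delta(z_t)&\le\langle\nabla\mathcal J(z_{t-1}),z_t-w^*\rangle+\frac{\|z_t-z_{t-1}\|^2}{2\gamma}-\frac\lambda2A_{t-1}^2\\&=\frac{A_{t-1}^2-A_t^2}{2\eta}-\frac\lambda2A_t^2-\langle\zeta_t+h_t,\,z_t-w^*\rangle.\end{aligned}$$

Since $\|\nabla\mathcal J(z_t)\|\le\Lambda A_t$, smoothness also gives

$$\Delta(w_t)\le\Delta(z_t)+A_t\|\bar b_t\|+\frac{\|\bar b_t\|^2}{2\Lambda}.$$

Combine these bounds, using $BA_t-\frac\lambda2A_t^2\le B^2/(2\lambda)$ with $B=2\|\bar b_{t-1}\|+\|\bar b_t\|$:

$$\Delta(w_t)\le\frac{A_{t-1}^2-A_t^2}{2\eta}-\langle\zeta_t,z_t-w^*\rangle+\frac{\big(2\|\bar b_{t-1}\|+\|\bar b_t\|\big)^2+\|\bar b_t\|^2}{2\lambda}.$$

By (9), the last term has expectation at most $\frac56\Gamma(k)$. By (10), $z_t+\gamma\zeta_t$ is determined before instance $t$, so $-\mathbb E\langle\zeta_t,z_t-w^*\rangle=\gamma\,\mathbb E\|\zeta_t\|^2$. With $\mu=4\gamma M$, (8) now yields

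$$\mathbb E\Delta(w_t)\le\frac{\mathbb EA_{t-1}^2-\mathbb EA_t^2}{2\eta}+\mu\,\mathbb E\big[\Delta(w_{t-1})+\Delta(u)\big]+\frac56\Gamma(k).\tag{11}$$

**Step 4: Sum over the period.** We have $z_s=w_s=u$, so $A_s^2\le2\Delta(u)/\lambda$. Summing (11) gives

$$(1-\mu)\,\frac1n\sum_{t=s+1}^{s+n}\mathbb E\Delta(w_t)\le\Big(\frac1{n\eta\lambda}+\mu\,\frac{n+1}n\Big)\mathbb E\Delta(u)+\frac56\Gamma(k).$$

Here $\mu(n+1)/n\le13M\eta/(1+\eta\lambda)$ and $1-\mu\ge1-4\eta M\ge\max\{1-12\eta M,\,5/6\}$. By convexity of $\Delta$,

$$\mathbb E\Delta(u_r)\le\rho\,\mathbb E\Delta(u_{r-1})+\Gamma(k).$$

Iterating from $r_0$ proves (5). $\square$

### A.4 Proof of Corollary 1

Taking $r_0=0$ in (5) gives $\mathbb E\Delta(u_r)\le\rho^r\Delta(0)+\Gamma(1)/(1-\rho)$. This implies the claim for $r\le\lceil m/n\rceil$. For larger $r$, apply (5) with $r_0=\lceil m/n\rceil$, for which $k=m$, and insert the preceding bound on $\mathbb E\Delta(u_{r_0})$. The two special cases follow by substitution in $\Gamma(m)$. $\square$

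### A.5 Proof of Theorem 3

For $\|w\|\le1/2$, all margins lie in the linear part of $\ell$, so $\mathcal J(w)=\|w\|^2+3/4$. By convexity $w^*=0$, and $\Delta(w)=\|w\|^2$ on this ball.

Since $\tilde K(x_0,x_0)=K(x_0,x_0)=1$, the dual and exact predictions at $x_0$ coincide. Write $w_t=\frac12a_t\Phi(x_0)$ and $q=1/(1+2\eta)$. As long as the iterate and the checkpoint lie in the ball, every derivative in (2) equals $-1$, and

$$a_t=qa_{t-1}+(1-q)\frac1{m_t}\sum_{i\in W_t}y_i.$$

This recursion and the resets preserve $|a_t|\le1$, so the recursion holds at all times. Consequently $u_r=\frac12\big(\sum_ic_iy_i\big)\Phi(x_0)$ with deterministic $c_i\ge0$, and

$$\mathbb E\Delta(u_r)=\frac14\sum_ic_i^2.$$

Let $I$ be the union of the memories used in period $r$, so that $|I|\le m+n$. The $j$th iterate of this period puts total weight at least $1-q^j$ on the labels indexed by $I$. Thus

$$\sum_{i\in I}c_i\ge1-\frac1n\sum_{j\ge1}q^j=1-\frac1{2\eta n}\ge\frac12.$$

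By the Cauchy–Schwarz inequality, $\sum_ic_i^2\ge1/(4(m+n))$, which proves (6). $\square$

### A.6 Two remarks on the corrected gap

*Fresh samples would give (4).* Suppose that the kernel is exact and that each step replaces the memory by $m$ additional independent instances. Then $b_t$ is conditionally centred and uncorrelated with $\zeta_t$, and $\mathbb E\|b_t\|^2\le L^2/m$. Run Steps 3 and 4 with $\bar b_t=0$ and with $\zeta_t+b_t$ in place of $\zeta_t$. This gives (5) with $6\eta L^2/(5m)$ in place of $\Gamma(k)$, which implies (4) when $\varepsilon<1/m$.

*An approximation term is necessary.* Take the Gaussian kernel, the logistic loss, $y\equiv1$ and $Z_t\equiv1$, with inputs uniform on two distinct points $x,x'$. Put $\kappa=K(x,x')$ and $\tilde\kappa=\tilde K(x,x')$. Almost surely $\tilde\kappa\ne\kappa$ and $|\tilde\kappa|<1$. The minimizer is $w^*=a(\kappa)(\Phi(x)+\Phi(x'))$, where $a(\kappa)>0$ solves $2\lambda a+\ell'(a(1+\kappa))=0$. This root is strictly decreasing in $\kappa$.

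The dual model is an exact run with feature map $\tilde\Phi$, so Section A.3 applies to it with $e_t=0$. Let $r\to\infty$ and then $\eta\to0$, with $n$ chosen so that (3) holds and $\rho\le1/2$. The total coefficients of $x$ and of $x'$ both tend to $a(\tilde\kappa)\ne a(\kappa)$ in mean square. The exact model has the same coefficients, so $\mathbb E\Delta(u_r)$ stays bounded away from zero. Hence no gap that vanishes with $\eta$ can hold for a fixed set of random features.
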